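# A Short Proof of the Increasing-Averaging Bound for Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kroer [2019] showed that the primal-dual algorithm of Chambolle and Pock keeps its $1/T$ rate when later iterates receive more weight in the average. The shortest earlier proofs of the underlying descent inequality recast the algorithm as a proximal point method and then apply a three-point identity. We give a self-contained proof that does neither, for general Bregman divergences and with a smooth term. Once the smooth term is linearized, the slack in the descent inequality is a separable convex function of the comparison point, and the two steps of the algorithm minimize its two parts. The inequality therefore needs to be checked only at the new iterate, where it follows from the stepsize condition. We also cover mirror prox, and show that in the bounded Euclidean setting, polynomially increasing weights give the primal-dual algorithm a residual of $o(1/T)$ whenever its iterates converge.

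## 1 Introduction

We consider the convex-concave saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y), \tag{1}$$

whose primal objective is $f(x)+g(x)+h(Kx)$. The primal-dual algorithm ($\mathcal{PD}$) of Chambolle and Pock [2011, 2016] solves it at a rate of $1/T$ if the iterates are averaged uniformly. The main theorem of Kroer [2019] extends this guarantee to every nondecreasing sequence of weights, and Gao et al. [2021] treat further algorithms. The theorem is a weighted sum of one descent inequality per iteration. Both papers import that inequality, and it accounts for nearly all the work in a complete proof.

We know of two earlier routes to the inequality. Chambolle and Pock [2016] apply the three-point inequality [Chen and Teboulle, 1993] to each proximal step. This gives a bound with nine terms, which they regroup using an identity for the bilinear part. A shorter route starts from the observation of He and Yuan [2012] that $\mathcal{PD}$ is a preconditioned proximal point method. It has four steps:

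1. Write each update as a subgradient inclusion.
2. Rearrange the two inclusions into one preconditioned inclusion for the saddle operator.
3. Bound the gap by an inner product with that operator.
4. Expand the inner product by the three-point identity.

The simplest version we know is that of Lu and Yang [2023], who use quadratic distances and handle linearized terms in a second theorem. Valkonen [2019] and Jiang and Vandenberghe [2022] develop the proximal point view for Bregman divergences. The recent analysis of Dai and Yan [2026] also goes through subgradients and the three-point identity.

Both routes carry an arbitrary comparison point through the calculation. We instead ask which comparison point is the worst. Two substitutions show that, after linearizing $f$, it is the new iterate, and at that point the gap is zero. The proof needs no subgradients, saddle operator, three-point identity or bilinear regrouping.

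The descent inequality and its potential function are due to Chambolle and Pock, and the weighted summation is Kroer's. Our Lemma 1 is the classical first-order argument that also underlies the three-point inequality. Our contribution is to apply that argument directly to the slack of the inequality we want.

## 2 Notation

The spaces $\mathcal X,\mathcal Y$ are finite-dimensional and normed. We write $X=\operatorname{dom}g$, $Y=\operatorname{dom}h^*$, $Z=X\times Y$ and $z=(x,y)$. The setting is that of Kroer [2019]:

- $K$ is linear, with norm $L=\sup_{\|x\|,\|y\|\le1}\langle Kx,y\rangle$.
- $f$ is convex, and $\|\nabla f(x)-\nabla f(x')\|_*\le L_f\|x-x'\|$ for all $x,x'$.
- $g$ and $h$ are proper, lower semicontinuous and convex, and the proximal subproblems below have solutions.
- $\psi_x,\psi_y$ are 1-strongly convex, finite on $X$ and $Y$ respectively, and differentiable at the iterates. We set $D_x(x,x')=\psi_x(x)-\psi_x(x')-\langle\nabla\psi_x(x'),x-x'\rangle$ and define $D_y$ likewise.

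For an iterate $u$, each divergence therefore satisfies $D(v,u)\ge\frac12\|v-u\|^2$, and $D(v,u)=o(\|v-u\|)$ as $v\to u$.

The *gap* of $(\bar x,\bar y)\in Z$ at a comparison point $z$ is $\mathcal L(\bar x,y)-\mathcal L(x,\bar y)$. It equals $-\infty$ for $z\notin Z$, so only $z\in Z$ needs to be considered. The saddle-point residual $\epsilon_{sad}(\bar x,\bar y)$ is the supremum of the gap over $z$.

## 3 Algorithms

We first record how weights enter the bounds. We then prove the theorem for $\mathcal{PD}$, and finally its counterpart for mirror prox.

### 3.1 Averaging schemes

An *increasing averaging scheme* is a sequence $0=w(0)\le w(1)\le\dots\le w(T)$ with $w(T)>0$. Its increments are $\Delta_t=w(t+1)-w(t)\ge0$. For $\mathcal{PD}$ the output is

$$(\bar x^T,\bar y^T)=\frac1{S_T}\sum_{t=1}^Tw(t)z^t,\qquad S_T=\sum_{t=1}^Tw(t).$$

Uniform, linear and quadratic averaging use $w(t)=1$, $t$ and $t^2$ for $t\ge1$. If real numbers satisfy $a_s\le b_{s-1}-b_s$ for $1\le s\le T$, then

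$$\sum_{s=1}^Tw(s)a_s=\sum_{t=0}^{T-1}\Delta_t\sum_{s=t+1}^Ta_s\le\sum_{t=0}^{T-1}\Delta_t\,(b_t-b_T). \tag{2}$$

### 3.2 Chambolle & Pock's primal-dual algorithm

Let $f_t(x)=f(x^t)+\langle\nabla f(x^t),x-x^t\rangle$ be the linearization of $f$ at $x^t$.

**Algorithm 1 ($\mathcal{PD}$).** Choose $z^0\in Z$ and $\tau,\sigma>0$. For $t=0,1,\dots$, let $x^{t+1}$ minimize $P_t$ and then let $y^{t+1}$ minimize $Q_t$, where

$$
\begin{aligned}
P_t(x)&=f_t(x)+g(x)+\langle Kx,y^t\rangle+\tfrac1\tau D_x(x,x^t),\\
Q_t(y)&=h^*(y)-\langle K(2x^{t+1}-x^t),y\rangle+\tfrac1\sigma D_y(y,y^t).
\end{aligned}
$$

The stepsize condition is that for all $(x,y),(x',y')\in Z$,

$$\left(\tfrac1\tau-L_f\right)D_x(x,x')+\tfrac1\sigma D_y(y,y')-\langle K(x-x'),y-y'\rangle\ge0. \tag{3}$$

We view the gap and the potential at iteration $t$ as functions of $z\in Z$:

$$
\begin{aligned}
G_t(z)&=\mathcal L(x^t,y)-\mathcal L(x,y^t),\\
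A_t(z)&=\tfrac1\tau D_x(x,x^t)+\tfrac1\sigma D_y(y,y^t)-\langle K(x-x^t),y-y^t\rangle .
\end{aligned}
$$

Convexity of $f$, smoothness of $f$, strong convexity of $\psi_x$ and (3) give, in that order,

$$0\le f(x)-f_t(x)\le\tfrac{L_f}2\|x-x^t\|^2\le L_fD_x(x,x^t)\le A_t(z). \tag{4}$$

We need one elementary fact about minimizers.

**Lemma 1.** *Let $R$ be convex on a convex set $C$. Suppose $u$ minimizes $R+r$ over $C$, where $r(u)=0$ and $r(v)=o(\|v-u\|)$ as $v\to u$. Then $u$ minimizes $R$ over $C$.*

*Proof.* For $v\in C$ and $v_\varepsilon=u+\varepsilon(v-u)$ with $0<\varepsilon\le1$,

$$R(v)-R(u)\ge\frac{R(v_\varepsilon)-R(u)}{\varepsilon}\ge-\frac{r(v_\varepsilon)}\varepsilon\to0\quad\text{as }\varepsilon\to0.\qquad\square$$

The descent inequality of Chambolle and Pock [2016] now has the following proof.

**Lemma 2.** *Under (3), $G_{t+1}\le A_t-A_{t+1}$ on $Z$.*

*Proof.* Since $f\ge f_t$, it suffices to show that the slack

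$$R=A_t-(f-f_t)-A_{t+1}-G_{t+1}$$

is nonnegative. Both $A_{t+1}$ and $G_{t+1}$ vanish at $z^{t+1}$, so $R(z^{t+1})\ge0$ by (4). We show that $z^{t+1}$ minimizes $R$.

The terms $\psi_x(x)$, $\psi_y(y)$, $\langle Kx,y\rangle$ and $f(x)$ each occur in $R$ twice and cancel. What remains is $g(x)+h^*(y)$ plus an affine function. Thus $R$ is convex and can be minimized in $x$ and $y$ separately. Fixing one variable at its new value gives

$$
\begin{aligned}
R(x,y^{t+1})+\tfrac1\tau D_x(x,x^{t+1})&=P_t(x)+\text{const},\\
R(x^{t+1},y)+\tfrac1\sigma D_y(y,y^{t+1})&=Q_t(y)+\text{const}.
\end{aligned}
\tag{5}
$$

Indeed, in the first line $Kx$ is paired with $y^{t+1}-(y^{t+1}-y^t)=y^t$, and in the second $y$ is paired with $-Kx^{t+1}-K(x^{t+1}-x^t)$. The right sides are minimized at $x^{t+1}$ and $y^{t+1}$ by definition. By Lemma 1, so are $R(\cdot,y^{t+1})$ and $R(x^{t+1},\cdot)$. $\square$

**Theorem 1** (Kroer [2019, Theorem 1]). *Under (3), for every increasing averaging scheme and every $z=(x,y)\in Z$,*

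$$\mathcal L(\bar x^T,y)-\mathcal L(x,\bar y^T)\ \le\ \frac1{S_T}\sum_{t=0}^{T-1}\Delta_t\big(A_t(z)-A_T(z)\big)\ \le\ \frac1{S_T}\sum_{t=0}^{T-1}\big(w(t+1)-w(t)\big)A_t(z). \tag{6}$$

*Proof.* By Jensen's inequality, the left side is at most $\frac1{S_T}\sum_{t=1}^Tw(t)G_t(z)$. Lemma 2 and (2) give the first bound. The second holds because $A_T\ge0$ by (4). $\square$

This completes the proof of the main theorem. Compared with the four steps in the introduction, Lemma 1 replaces the first and the substitutions (5) replace the second. The third and fourth are calculations at a general comparison point. In their place we only had to see that $R$ is $g+h^*$ plus an affine function. We never needed the constants in (5). The substitutions also explain the algorithm: $y^t$ and $2x^{t+1}-x^t$ are the points that appear when one variable of the slack is fixed.

Two details of the statement deserve comment. First, Kroer [2019] prints $\epsilon_{sad}$ on the left while leaving $(x,y)$ free on the right. The proof there bounds the gap at $(x,y)$, as in (6), and Gao et al. [2021] also state their bound for the gap. To bound the residual, one takes the supremum over $z$ on both sides. The supremum on the right cannot be omitted, as the following example shows.

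**Example.** Take $X=[0,1]$, $Y=\{0\}$, $g(x)=x$ on $X$, $h^*(0)=0$, $K=0$ and $f=0$. Use Euclidean divergences, $\tau=\frac12$ and $x^0=1$. Then $x^1=\frac12$ and all later iterates are $0$. The uniform average has residual $1/(2T)$, while the last expression in (6) vanishes at $z=z^0$.

Second, we used $z^0\in Z$ only to apply (3) with $(x',y')=z^0$. The proof covers any other starting point for which that inequality holds. The usual condition $L^2\le\frac1\sigma(\frac1\tau-L_f)$ guarantees it, by strong convexity and Young's inequality.

The rates for particular schemes follow at once.

**Theorem 2.** *Assume (3), and let $z\in Z$ satisfy $A_t(z)\le\Omega$ for all $t<T$. Then the gap of $(\bar x^T,\bar y^T)$ at $z$ is at most $\Omega\,w(T)/S_T$. This equals*

$$\frac{2\Omega}{T+1}\ \text{ for linear averaging},\qquad \frac{6\Omega T}{(T+1)(2T+1)}\ \text{ for quadratic averaging}.$$

*If the same $\Omega$ works for all $z\in Z$, these bounds hold for $\epsilon_{sad}(\bar x^T,\bar y^T)$.*

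*Proof.* Use $\sum_{t<T}\Delta_t=w(T)$ in (6). The two values of $S_T$ are $T(T+1)/2$ and $T(T+1)(2T+1)/6$. $\square$

If $\Omega_{pd}$ bounds the two divergences and the two squared distances between $z$ and each $z^t$, we may take $\Omega=\Omega_{pd}(\frac1\tau+\frac1\sigma+L)$. This recovers the constants in Theorems 2 and 3 of Kroer [2019].

These rates show no advantage over uniform averaging, and Gao et al. [2021] note that the observed speedup lacked a theoretical explanation. The middle expression in (6), which keeps a term that both papers discard, gives a qualitative one. It bounds the residual by the distance the iterates move, a device familiar from the analysis of restarts [Applegate et al., 2021].

**Theorem 3.** *Assume (3), with Euclidean norms and $\psi_x,\psi_y=\frac12\|\cdot\|_2^2$. Let $Z$ have diameter $d<\infty$, and put $c=\max\{\frac1\tau,\frac1\sigma\}+L$. Then*

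$$\epsilon_{sad}(\bar x^T,\bar y^T)\le\frac{cd}{S_T}\sum_{t=0}^{T-1}\Delta_t\|z^t-z^T\|_2. \tag{7}$$

*If the iterates converge and $w(t)=t^q$ with $q>0$, then $\epsilon_{sad}(\bar x^T,\bar y^T)=o(1/T)$.*

*Proof.* Here $A_t(z)=\frac12\langle M(z-z^t),z-z^t\rangle$ for a fixed symmetric matrix $M$ of norm at most $c$. Hence, for $z\in Z$,

$$A_t(z)-A_T(z)=\left\langle M(z^T-z^t),\,z-\tfrac12(z^t+z^T)\right\rangle\le cd\,\|z^t-z^T\|_2,$$

and (6) gives (7). Given $\eta>0$, choose $N$ such that $\|z^t-z^T\|_2\le\eta$ whenever $t,T\ge N$. For $T\ge N$, the sum in (7) is at most $dN^q+\eta T^q$. Since $S_T\ge T^{q+1}/(q+1)$, we get $\limsup_T T\,\epsilon_{sad}(\bar x^T,\bar y^T)\le(q+1)cd\,\eta$. Now let $\eta\to0$. $\square$

In the Euclidean setting the iterates converge whenever a saddle point exists and $L^2<\frac1\sigma(\frac1\tau-L_f)$ [Condat, 2013, Theorem 3.1]. The example above shows that the $o(1/T)$ conclusion fails for uniform averaging. That conclusion concerns each fixed problem, and we make no claim of a better worst-case rate.

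### 3.3 Mirror prox

For completeness we derive the mirror prox ($\mathcal{MP}$) bound from Lemma 1 as well. The estimate is that of Nemirovski [2004], and we claim no further simplification here.

Let $Z=X\times Y$ now be any product of compact convex sets, and let $\phi$ be convex-concave on $Z$. Suppose $F=(\nabla_x\phi,-\nabla_y\phi)$ is $L$-Lipschitz. Let $D$ be the divergence of a 1-strongly convex function on $Z$ that is differentiable at the iterates.

**Algorithm 2 ($\mathcal{MP}$).** Choose $z^1\in Z$. For $t=1,\dots,T$, set

$$\hat z^t=\arg\min_{z\in Z}\ \tau_t\langle F(z^t),z\rangle+D(z,z^t),\qquad z^{t+1}=\arg\min_{z\in Z}\ \tau_t\langle F(\hat z^t),z\rangle+D(z,z^t).$$

Return $(\bar x^T,\bar y^T)=\frac1{S_T}\sum_{t=1}^T\tau_tw(t)\hat z^t$, where now $S_T=\sum_{t=1}^T\tau_tw(t)$.

**Theorem 4** (Kroer [2019, Theorem 4]). *If $0<\tau_t\le1/L$ for all $t$, then for every increasing averaging scheme and every $z\in Z$,*

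$$\phi(\bar x^T,y)-\phi(x,\bar y^T)\le\frac1{S_T}\sum_{t=1}^T\big(w(t)-w(t-1)\big)D(z,z^t).$$

*Proof.* By Lemma 1, the affine functions

$$
\begin{aligned}
\hat R(z)&=D(z,z^t)-D(z,\hat z^t)+\tau_t\langle F(z^t),z-\hat z^t\rangle,\\
R(z)&=D(z,z^t)-D(z,z^{t+1})+\tau_t\langle F(\hat z^t),z-\hat z^t\rangle
\end{aligned}
$$

are minimized over $Z$ at $\hat z^t$ and $z^{t+1}$ respectively. Using $\tau_tL\le1$ and strong convexity,

$$
\begin{aligned}
R(z)\ge R(z^{t+1})&=\hat R(z^{t+1})+D(z^{t+1},\hat z^t)+\tau_t\langle F(\hat z^t)-F(z^t),z^{t+1}-\hat z^t\rangle\\
&\ge D(\hat z^t,z^t)+D(z^{t+1},\hat z^t)-\|\hat z^t-z^t\|\,\|z^{t+1}-\hat z^t\|\ \ge\ 0.
\end{aligned}
$$

Since $\phi$ is convex-concave, it follows that

$$\tau_t\big(\phi(\hat x^t,y)-\phi(x,\hat y^t)\big)\le\tau_t\langle F(\hat z^t),\hat z^t-z\rangle\le D(z,z^t)-D(z,z^{t+1}).$$

Apply (2) with $b_t=D(z,z^{t+1})\ge0$, and then Jensen's inequality. $\square$
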